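\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\qed}{\hfill $\Box$ \medbreak}
\newenvironment{proof}{\noindent {\bf Proof.}}{\qed}
\newcommand{\ball}{\textsl{ball}}
\newcommand{\pref}{\textsl{pref}}
\newcommand{\Stop}{\textsl{stop}}
\newcommand{\Wait}{\textsl{wait}}
\newcommand{\W}{\mathsf{w}}

\begin{document}

\title{Local Tasks for Which Every Perfect Equilibrium Is Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collet, Fraigniaud and Penna introduced \emph{LCL games}, in which selfish nodes construct a locally checkable labeling. They proved that trembling-hand perfect equilibria exist for greedily constructible labelings. They argued that these equilibria, unlike general Nash equilibria, capture efficient computation, and they asked for their round complexity.

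We show that even the \emph{fastest} perfect equilibrium can take exponential time. We construct a greedily constructible LCL game on the oriented ring, with a fixed alphabet, fixed positive preferences and discount factor $1/10$. When past actions are publicly observed, every trembling-hand perfect equilibrium of this game takes $2^{\Theta(n)}$ rounds in expectation, whether or not it is symmetric or stationary. The same game has a Nash equilibrium that terminates in three rounds. Under public observation, exponential time is the worst possible for radius-1 ring games with positive preferences in which a node can always terminate by a suitable choice of its own label.

We also treat the original setting, where a node observes only its ball, assuming that the placement of the players is commonly known. For every discount factor, we construct a game with positive preferences in which every trembling-hand perfect equilibrium takes exactly $n/3$ rounds. Obedient nodes solve both tasks without communicating.
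\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Context and Objective}

Many randomized algorithms for locally checkable labeling (LCL) tasks~\cite{NS95} work by trial and error. A node proposes a label, keeps it if its neighborhood is then correctly labeled, and tries again otherwise. Collet, Fraigniaud and Penna~\cite{CFP16,CFP18} turned this scheme into a game. Each node has preferences over the final labelings of its neighborhood, and its payoff shrinks by a factor $\delta<1$ with every round that this neighborhood takes to terminate.

The main theorem of~\cite{CFP16} states that the game has a trembling-hand perfect equilibrium whenever the labeling is greedily constructible. The case for this solution concept rests on a family of two-node games, in which some Nash equilibria are arbitrarily slow and perfection removes the slow behavior. The theorem itself gives no bound on the running time, and the round complexity of perfect equilibria is posed in~\cite{CFP16} as an open problem.

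An algorithm designer is free to choose which equilibrium to recommend. A single slow equilibrium is therefore no obstacle, and the relevant question is the following.

\paragraph{Existence of fast perfect equilibria:} Suppose that every node strictly prefers every solution to non-termination. Does every greedily constructible LCL game have at least one trembling-hand perfect equilibrium that terminates in polylogarithmic time, or even in polynomial time?

\subsection{Our Results}

Throughout the paper, the network and the position of every player are common knowledge. Different nodes may be given different strategies, and these strategies may depend on everything that the nodes have observed. Our lower bounds therefore have nothing to do with symmetry breaking.

For our main result we also let every node see all past actions. We call this \emph{public observation}, as opposed to the \emph{local observation} of~\cite{CFP16}, where a node sees only its ball. Obedient nodes with this much information would solve any task at once.

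\begin{theorem}\label{thm:exp}
There is a greedily constructible LCL of radius~$1$ on oriented rings, and a positive preference function, such that the following holds for $\delta=1/10$ under public observation. On the ring with $n\geq 6$ nodes, in every trembling-hand perfect equilibrium and in every subgame-perfect equilibrium, the probability that some node terminates within the first $R$ rounds is at most
\[
10^4\, n\, R\cdot 5^{-n/8}.
\]
In particular, with probability $1-2^{-\Omega(n)}$, no node terminates within $1.2^n$ rounds.
\end{theorem}

The delay is caused by perfection itself, so the comparison between the two solution concepts made in~\cite{CFP16} can be reversed.

\begin{proposition}\label{prop:nash}
For every $n\geq 6$, the game of Theorem~\ref{thm:exp} has a Nash equilibrium that terminates within three rounds.
\end{proposition}

Next, we show that the exponential bound is tight for a natural class of games. Call an LCL \emph{escapable} if an active node always has an available label that makes its ball good, whatever the other nodes play in that round. This label may depend on what they play. Both $(\Delta+1)$-coloring and the LCL of Theorem~\ref{thm:exp} are escapable.

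\begin{theorem}\label{thm:upper}
Fix an escapable, greedily constructible LCL, positive preferences, and $\delta\in(0,1)$. Under public observation, every trembling-hand perfect or subgame-perfect equilibrium has expected running time $2^{2^{O(n)}}$ on $n$-node graphs of bounded degree. If the radius is~$1$ and the graph is a ring, the expected running time is $2^{O(n)}$.
\end{theorem}

Changing what the players observe changes the set of equilibria, so Theorem~\ref{thm:exp} does not carry over automatically to local observation. For that setting we prove a linear bound, valid for every discount factor.

\begin{theorem}\label{thm:lin}
For every $\delta\in(0,1)$, there is a greedily constructible LCL of radius~$1$ with positive preferences, and for every $m\geq1$ a network with $n=3m$ nodes and degree at most~$4$, such that the following holds. When the placement of the players is commonly known, every trembling-hand perfect equilibrium takes exactly $m$ rounds with probability~$1$. This is true under both local and public observation.
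\end{theorem}

The idea behind Theorem~\ref{thm:exp} is as follows. Every node wants to see the label of its predecessor before committing to its own. Once somebody commits, a wave of decisions goes around the ring, one node per round. The initiator's own ball is completed last, so its payoff is of order $\delta^n$. One would like to appoint a volunteer. However, the volunteer's successor then gains by committing in the same round, which makes the volunteer unnecessary. Appointing many volunteers also fails, as each would rather wait for another's wave. The main difficulty is to exclude non-stationary equilibria, in which a promise of future waves keeps the successor from joining. We do so with a potential function that weighs all future rounds.

\subsection{Additional Related Work}

The closest earlier lower bound is Proposition~1 of~\cite{CFP16}. It exhibits one slow Nash equilibrium in a game that also has a fast perfect equilibrium. We know of no published lower bound that applies to all perfect equilibria of an LCL game with positive preferences.

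Salevemula and Pai~\cite{SP25} give sequentially rational algorithms for maximal independent set that run in $O(\log n)$ rounds, under bounded-degree or cryptographic assumptions. Their model has messages, an abort action and a specific family of utilities, so it does not conflict with our results. Hirvonen et al.~\cite{HSCS23} use distributed lower bounds to study how fast local dynamics can reach an equilibrium of a one-shot graphical game. Anagnostides et al.~\cite{ABF25} study the complexity of computing equilibrium refinements in potential games. These two works concern the time needed to find an equilibrium, whereas we bound the time needed to play one.

Several ingredients of our games are classical. Waiting for somebody else to act is the volunteer's dilemma~\cite{BN84,Die85}, where asymmetric equilibria normally avoid the delay. Waiting for information is studied by Chamley and Gale~\cite{CG94}, and delay due to externalities by Jehiel and Moldovanu~\cite{JM95}. We use matching pennies to make labels unpredictable. Until the first node commits, our ring game is essentially a discounted quitting game~\cite{SV01}, and its cyclic incentives were inspired by the example of Flesch, Thuijsman and Vrieze~\cite{FTV97}.

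%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LCL Games}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The model}

We recall the definitions of~\cite{CFP16}. An LCL of radius $t$ over a family of bounded-degree graphs consists of a finite alphabet $A$ and a set of labeled radius-$t$ balls, called \emph{good}. A partial labeling is \emph{consistent} if each of its balls can be completed into a good ball. Given a consistent labeling with some unlabeled nodes, assign tentative labels to all of them, and keep the labels of those whose balls are then good. The LCL is \emph{greedily constructible} if, in every such situation, some assignment keeps at least one new label and every assignment yields a consistent labeling.

The game is played in rounds $0,1,2,\dots$, and all nodes are initially \emph{active}. In each round, the active nodes simultaneously play labels. Every label is available in round~$0$. Later, a label is available to $v$ if it is the center label of a good labeling of $\ball(v)$ that agrees with the inactive nodes. A node whose ball is good at the end of a round \emph{terminates}: it becomes inactive and keeps its label. Let $T_v$ be the round in which $v$ terminates, and let $T_S=\max_{v\in S}T_v$. The payoff of $v$ is
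\[
\delta^{T_{\ball(v)}}\cdot\pref(\ball(v)),
\]
where $\pref$ is evaluated on the final labels. It is $0$ if $T_{\ball(v)}=\infty$. The \emph{running time} is $1+\max_vT_v$.

A \emph{history} is a finite sequence of complete rounds. Under \emph{local observation}, a node knows the past actions of the nodes in its ball, and which of them are inactive, as the availability rule presupposes. Under \emph{public observation}, it knows the whole history. The distribution over networks and placements used in~\cite{CFP16} is here a point mass.

\paragraph{Marked edges.} For readability, the edges of our networks carry marks: a direction on the ring, and one of three roles in Section~\ref{sec:lin}. The graphs of~\cite{CFP16} are unmarked, and the marks can be removed as follows. Replace every edge by a path of length~$8$. Attach leaves to some of its inner nodes, so that their degrees, $2$ or~$3$, spell the mark. Attach leaves to the original nodes until they have degree~$4$. The radius-$8$ ball of an original node now shows the marks of its edges, and the only other original nodes in it are its former neighbors. Declare every ball centered at a new node to be good, with preference~$1$.

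The new nodes terminate in round~$0$, and their labels affect no payoff. They can act only as random signals, which both lower bound proofs allow. Hence Theorems~\ref{thm:exp} and~\ref{thm:lin} also give bounds $2^{\Omega(n)}$ and $\Omega(n)$ for LCLs of radius~$8$ over families of unmarked graphs of maximum degree~$4$.

\subsection{Perfect equilibria are sequentially rational}

In a \emph{perturbed game}, each action $a$ at each information set $I$ must be given probability at least $\eta_I(a)>0$. A \emph{trembling-hand perfect equilibrium}~\cite{Sel75,CFP16} is a limit of Nash equilibria $b^k$ of perturbed games whose bounds $\eta^k$ tend to $0$ pointwise. The only property of this limit that we use is that the probability of each finite history converges. Existence is established in~\cite[Section~4]{CFP16}, where symmetry of the game is needed only to make the equilibrium symmetric.

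Call a strategy profile \emph{sequentially rational} if, at each information set, the player's continuation strategy is optimal for some distribution over the histories in that set. Such a profile is a Nash equilibrium. Under public observation, it is the same thing as a subgame-perfect equilibrium. The next lemma is a standard argument (cf.~\cite{KW82}), adapted to the infinite horizon.

\begin{lemma}\label{lem:seq}
Every trembling-hand perfect equilibrium of an LCL game induces the same distribution over executions as some sequentially rational profile.
\end{lemma}

\begin{proof}
There are countably many information sets. Each is finite and has positive probability under $b^k$. Along a subsequence, therefore, $b^k$ converges at every information set to a profile $\sigma$, and the conditional distribution on every information set converges too. The profile $\sigma$ gives each finite history its limit probability.

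Fix an information set $I$ and a strategy $\tau$ of the player who moves there. At $I$ and at each later information set $I'$ of this player, let $\tau^k$ play $a$ with probability $\eta^k_{I'}(a)+(1-\sum_{a'}\eta^k_{I'}(a'))\tau_{I'}(a)$. Elsewhere, let it follow $b^k$. This strategy is allowed in the $k$th perturbed game, so, conditionally on $I$, it earns no more than $b^k$ does. Because of discounting, the expected payoff from a given history is a uniform limit of polynomials in the action probabilities. The inequality thus passes to the limit, and $\tau$ earns no more than $\sigma$ at~$I$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A game on the ring}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Definition of the game}

The nodes are the elements of $\mathbb Z_n$, with $n\geq6$. Node $v$ has predecessor $v-1$ and successor $v+1$. Set
\[
\delta=1/10,\qquad M=10^6,\qquad B=4M.
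\]
The alphabet consists of a \emph{waiting} label $\W$ and of all pairs $(g,s)$ with $0\leq g\leq B$ and $1\leq s\leq B$. We call $s$ the \emph{secret} of the label. The label is \emph{blind} if $g=0$, and it is a \emph{guess} of the value $g$ otherwise. A guess is \emph{right} if the predecessor's label has secret $g$. It is \emph{wrong} in all other cases, including when the predecessor has label~$\W$.

The task is that no two adjacent nodes have label $\W$. That is, a ball is good unless its center and one of its neighbors both have label $\W$. This LCL is greedily constructible: a label other than $\W$ is always kept, and $\W$ is kept only if neither neighbor has it.

Let $\kappa=M$ if the predecessor's label is a guess, and $\kappa=1$ otherwise. The preference of the center of a good ball is the product $f\cdot\varphi$, where
\[
f=\begin{cases}
4\kappa & \text{if its label is a right guess,}\\
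3\kappa & \text{if its label is $\W$,}\\
2 & \text{if its label is blind,}\\
1 & \text{if its label is a wrong guess.}
\end{cases}
\]
The factor $\varphi$ is $1$ if the center has label $\W$ or the successor's label is not a guess. Otherwise, $\varphi=2$ if the successor's guess is right, and $\varphi=3$ if it is wrong. All preferences lie in $[1,12M]$.

A node \emph{stops} when it plays a label other than $\W$, and it then terminates at once. A node playing $\W$ terminates exactly when both of its neighbors have stopped. It follows that all labels are always available to an active node. An active node is \emph{informed} if its predecessor has stopped, and \emph{uninformed} otherwise. The successor of an informed node is active, and so is the predecessor of an uninformed node.

\subsection{A Nash equilibrium can be fast}

\noindent{\bf Proof of Proposition~\ref{prop:nash}.}
Cut the ring into blocks of three or four consecutive nodes, and number the positions in each block from~$0$. All secrets below are chosen uniformly at random. In round~$0$, each node at position~$0$ guesses the value~$1$. In round $j\geq1$, a node at position $j$ plays a right guess, provided that it is active and its predecessor played a guess in round $j-1$. In all other situations, nodes play~$\W$. The last node of each block ends with $\W$, and all nodes terminate by round~$2$.

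A node at position $0$ gets the same positive payoff from every guess in round~$0$. Any other action makes the next two nodes play $\W$ forever, and gives it payoff~$0$.

A node at position $j\geq1$ earns at least $3M\delta^2$ by complying. Suppose that it stops before round~$j$. Then its predecessor either ends with $\W$ or picks a uniform secret in that same round. So the expectation of $f$ is at most~$2$, and the expected payoff is at most~$6$.

Suppose instead that it plays $\W$ through round $j-1$. If it is last in its block, it has terminated. If it is next to last, its successor never leaves $\W$, and the right guess in round $j$ gives the best possible payoff, $4M\delta^j$. Otherwise, failing to guess in round $j$ leaves the next two nodes active forever, and the right guess is the best guess. \qed

\subsection{Perfect play after the first stop}

The equilibrium above relies on threats to wait forever. We now show that subgame perfection leaves no threats at all once some node has stopped. Until the end of Section~\ref{sec:exp}, we fix a subgame-perfect equilibrium under public observation.

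The \emph{wave rule} is that informed nodes play right guesses and uninformed nodes play~$\W$. The following fact is immediate.

\begin{fact}\label{fact:wave}
Suppose that $u$ and $u+L$, with $2\leq L\leq n$, have stopped by the end of round $r$, and that the nodes between them play $\W$ in round $r$. If the wave rule is followed afterwards, then $u+j$ stops with a right guess in round $r+j$ for $1\leq j\leq L-2$, and $u+L-1$ terminates with label $\W$ in round $r+L-2$.
\end{fact}

\begin{lemma}\label{lem:noguess}
Let $h$ be a history. Assume that the wave rule is followed at all histories with fewer active nodes than $h$. Then no uninformed node plays a guess at $h$.
\end{lemma}

\begin{proof}
Let $q_u(s)$ be the probability that, at the end of the current round, the label of $u$ is a guess of the value~$s$. Consider any active node $v$ that plays $(g,s)$. The wave rule applies from the next round on, so all termination times are finite and depend only on the set of nodes that stop in the current round. If $v-1$ plays $\W$ in this round, it ends with $\W$. If $v+1$ plays $\W$, it ends with $\W$ or with a right guess, and which of the two occurs does not depend on $(g,s)$. Hence $g$ affects only~$f$, and $s$ matters only when $v+1$ holds a guess at the end of this round. The nodes randomize independently, so the expected payoff of $(g,s)$ has the form
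\[
\alpha_v(g)-\beta_v(g)\,q_{v+1}(s),\qquad\text{with }\beta_v(g)>0 .
\]
Thus every active node $v$ uses only secrets that minimize $q_{v+1}$, and it is indifferent among them.

Now let $v$ be uninformed, so that $v-1$ is active, and suppose that $v$ guesses with positive probability. If $q_v$ vanishes somewhere, then $v-1$ uses only secrets that $v$ never guesses. Every guess of $v$ is then wrong, and the blind label with the same secret pays twice as much, a contradiction.

Otherwise, $v$ guesses each of the $B$ values with positive probability. Fix a minimizer $s$ of $q_{v+1}$. All the labels $(g,s)$ with $g\geq1$ are then optimal. But whatever the others play, the average of $f$ over these labels is at most $1+(4M-1)/B<2$. So $(0,s)$ is strictly better, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:wave}
The wave rule is followed at every history in which some node has stopped.
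\end{lemma}

\begin{proof}
We use induction on the number $k<n$ of active nodes, the case $k=0$ being empty. By the induction hypothesis and Lemma~\ref{lem:noguess}, uninformed nodes do not guess at any history with at most $k$ active nodes. Consider a history with $k$ active nodes, and let $r$ be the current round.

Let $v$ be informed, so that its value of $\kappa$ is already fixed. A right guess is strictly better than any other label with the same secret, since only $f$ changes. It is also strictly better than $\W$, whatever the others play in this round:
\begin{itemize}
\item If $v+1$ stops, a right guess pays at least $4\kappa\delta^r$, and $\W$ pays $3\kappa\delta^r$.
\item If $v+1$ plays $\W$, a right guess pays $4\kappa\delta^r$ or $8\kappa\delta^{r+1}$, according to whether $v+1$ terminates now or guesses in the next round. After $\W$, the node $v+1$ is uninformed in round $r+1$, so it does not guess in that round. The payoff of $v$ is then at most $\max\{4\kappa\delta^{r+1},12\kappa\delta^{r+2}\}$, which is smaller than both values.
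\end{itemize}
Hence all informed nodes play right guesses.

Now let $v$ be uninformed. Since some node has stopped, there is a least $d\geq1$ such that $v-d$ is informed. By induction on $d$, the nodes strictly between $v-d$ and $v$ play $\W$. We apply Fact~\ref{fact:wave}. If $v$ plays $\W$, then $v-1$ ends with a guess, $v$ ends with $\W$ or a right guess, and the ball of $v$ terminates by round $r+d+1$. This pays at least $3M\delta^{r+d+1}$. If $v$ plays a blind label, then $v-1$ terminates no earlier than round $r+d-2$, so the payoff is at most $6\delta^{r+d-2}$. Since $3M\delta^3>6$, node $v$ plays~$\W$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Every perfect equilibrium of the ring game takes exponential time}
\label{sec:exp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Call a history \emph{quiet} if no node has stopped. We prove Theorem~\ref{thm:exp} by showing that, at every quiet history, every node stops with exponentially small probability.

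\subsection{Payoffs at a quiet history}

Fix a quiet history, with current round $r$, and divide all payoffs by $\delta^r$. By Lemmas~\ref{lem:noguess} and~\ref{lem:wave}, each node plays either $\W$ or a blind label. Let $x_v$ be the probability that $v$ stops, and let $V_v\in[0,12M]$ be its equilibrium payoff. Let $V'_v$ be the expectation of the same quantity at the next history, normalized by $\delta^{r+1}$, given that this history is quiet. (If the next history cannot be quiet in equilibrium, $V'_v$ refers to the off-path history in which all nodes play $\W$.)

Let $d\in\{1,\dots,n-1\}$ be least such that $v-d$ stops in the current round. Fact~\ref{fact:wave} gives the following payoffs for $v$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
Actions of the others & $v$ plays blind & $v$ plays $\W$\\ \hline
$d=1$, and $v+1$ stops & $2$ & $3$\\
$d=1$, $v+1$ waits, and $v+2$ stops & $2$ & $4\delta$\\
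$d=1$, and both $v+1$ and $v+2$ wait & $4\delta$ & $8\delta^2$\\
$d\geq2$ & at most $4\delta^{d-2}$ & $3M\delta^{d-1}$, $4M\delta^{d}$ or $8M\delta^{d+1}$\\
no other node stops & $4\delta^{n-2}$ & $\delta V'_v$
\end{tabular}
\end{center}
The three values in the fourth row correspond to the three cases for $v+1$ and $v+2$ in the rows above it. Define
\[
p_v(d)=x_{v-d}\prod_{j=1}^{d-1}(1-x_{v-j}),\qquad
c_v=\sum_{d=2}^{n-1}p_v(d)\,\delta^d,\qquad
N_v=\prod_{u\neq v}(1-x_u),
\]
and let $N=(1-x_v)N_v$ be the probability that nobody stops.

Let $\Stop_v$ and $\Wait_v$ be the expected payoffs of the two columns, and let $J_v$ be the contribution of the first three rows to $\Stop_v$. In the second and third rows, waiting pays $2\delta=0.2$ times as much as stopping. Therefore
\begin{align}
0.4\,x_{v-1}\;\leq\; J_v&\leq 2x_{v-1},\label{eq:J}\\
J_v\;\leq\;\Stop_v&\leq J_v+400\,(c_v+N_v\delta^n),\label{eq:stop}\\
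\Wait_v&\geq 3x_{v-1}x_{v+1}+0.8Mc_v+\delta N_vV'_v,\label{eq:waitlow}\\
\Wait_v&\leq 0.2J_v+3x_{v-1}x_{v+1}+30Mc_v+\delta N_vV'_v.\label{eq:waitup}
\end{align}
In equilibrium $V_v=\max\{\Stop_v,\Wait_v\}$. It equals $\Stop_v$ if $x_v>0$, and $\Wait_v$ if $x_v<1$. In particular,
\begin{equation}\label{eq:basic}
J_v\leq V_v,\qquad x_{v-1}\leq 2.5\,V_v,\qquad c_v\leq \frac{V_v}{0.8M},\qquad NV'_v\leq 10\,V_v .
\end{equation}

\subsection{Some node has a tiny payoff}

The next lemma shows that the nodes cannot all be stopping merely to join their predecessors. One of them must be willing to start a wave alone, and this forces the others to stop rarely.

\begin{lemma}\label{lem:pivot}
If some node stops with positive probability, then there is a node $y$, called a \emph{pivot}, such that
\[
V_y\leq 3000\,\delta^n,\qquad x_{y-1}\leq 1000\,\delta^n,\qquad x_{y+j}\leq 0.004\,\delta^j\quad\text{for }1\leq j\leq n-2 .
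\]
\end{lemma}

\begin{proof}
If $x_v>0$, then $\Wait_v\leq\Stop_v$. Since $0.8M-400\geq 6\cdot10^5$, inequalities \eqref{eq:J}--\eqref{eq:waitlow} give
\begin{equation}\label{eq:starter}
3x_{v-1}x_{v+1}+6\cdot10^5\,c_v\;\leq\;2x_{v-1}+400\,N_v\delta^n .
\end{equation}
We claim that some node $y$ has $x_y>0$ and $x_{y-1}\leq1000\,N_y\delta^n$. Suppose not. Then $x_v>0$ implies $x_{v-1}>0$, so all the $x_v$ are positive. For every $v$, the right-hand side of \eqref{eq:starter} is then less than $2.4\,x_{v-1}$. The first term on the left shows that all stopping probabilities are below $0.8$. Consequently $c_v\geq\delta^2x_{v-2}(1-x_{v-1})\geq0.002\,x_{v-2}$, and the second term gives $1200\,x_{v-2}<2.4\,x_{v-1}$. So the probabilities increase strictly all the way around the ring, which is impossible.

For this node $y$, inequality \eqref{eq:starter} yields $c_y\leq0.004\,N_y\delta^n$. By \eqref{eq:J} and \eqref{eq:stop}, we get $V_y=\Stop_y\leq3000\,\delta^n$. Moreover $N_y>0$. Otherwise we would have $x_{y-1}=c_y=0$, so no node other than $y$ would ever stop, and $N_y$ would be~$1$. Finally, for $2\leq d\leq n-1$,
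\[
x_{y-d}\,N_y\,\delta^d\leq p_y(d)\,\delta^d\leq c_y\leq0.004\,N_y\delta^n .
\]
Divide by $N_y\delta^d$ and set $j=n-d$.
\end{proof}

The pivot and the first few nodes after it may still stop with constant probability. To exclude this, we bound the payoff of a node by its own future payoff and the present payoff of its predecessor.

\begin{lemma}\label{lem:rec}
At every quiet history, every node $v$ satisfies
\[
V_v\leq \tfrac17\,NV'_v+2M\,V_{v-1}+3000\,\delta^n .
\]
\end{lemma}

\begin{proof}
If no node stops with positive probability, then $N=1$ and $V_v=\delta V'_v$, and we are done. Otherwise, fix a pivot $y$. The inequality holds for $v=y$, so let $v\neq y$. Since $n\geq6$, every node other than $y$ stops with probability at most $10^{-3}$. Hence $V_v=\Wait_v$. We bound the four terms of \eqref{eq:waitup}, using \eqref{eq:basic}.

The first term is at most $0.2\,V_v$. If $v+1\neq y$, the second term is at most $0.0075\,V_v$. If $v+1=y$, it is at most $3x_{y-2}\leq1.2\,\delta^n$. For the third term, note that $p_v(d)\leq p_{v-1}(d-1)$ for $d\geq2$, so
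\[
c_v\leq\delta^2x_{v-2}+\delta c_{v-1}\leq\Big(0.025+\frac1{8M}\Big)V_{v-1}\leq\frac{V_{v-1}}{30}.
\]
The fourth term is $\delta NV'_v/(1-x_v)\leq0.101\,NV'_v$. Altogether,
\[
0.79\,V_v\leq0.101\,NV'_v+MV_{v-1}+1.2\,\delta^n,
\]
which implies the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

By Lemma~\ref{lem:seq}, it is enough to consider our subgame-perfect equilibrium. Fix a quiet history $h$ at which some node stops with positive probability, and let $y$ be a pivot at $h$. Let $h_t$ be the random history $t$ rounds after $h$, and define
\[
U_v(t)=\mathbb E\big[\,V_v(h_t)\,\mathbf 1\{h_t\text{ is quiet}\}\;\big|\;h\,\big],
\qquad
\Phi_v=\sup_{t\geq0}\;5^{-t}\,U_v(t).
\]
These numbers are at most $12M$. Taking expectations in the last inequality of \eqref{eq:basic} and in Lemma~\ref{lem:rec}, we obtain, for all $v$ and $t$,
\begin{align}
U_v(t+1)&\leq10\,U_v(t),\label{eq:time}\\
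U_v(t)&\leq\tfrac17\,U_v(t+1)+2M\,U_{v-1}(t)+3000\,\delta^n.\label{eq:space}
\end{align}

Later histories may have other pivots, but \eqref{eq:time} keeps $U_y$ small for a long time. For $t\leq n$, it gives $5^{-t}U_y(t)\leq3000\cdot2^t\,10^{-n}\leq3000\cdot5^{-n}$. For $t>n$, we have $5^{-t}U_y(t)\leq12M\cdot5^{-n}$. Thus $\Phi_y\leq12M\cdot5^{-n}$.

Multiplying \eqref{eq:space} by $5^{-t}$ and taking the supremum gives $\Phi_v\leq\frac57\Phi_v+2M\Phi_{v-1}+3000\,\delta^n$, that is,
\[
\Phi_v\leq7M\,\Phi_{v-1}+10500\,\delta^n .
\]
By induction on $j\geq0$, it follows that $\Phi_{y+j}\leq12M\cdot10^{7j}\cdot5^{-n}$.

We now have two bounds on each stopping probability at $h$. For $0\leq j\leq n-1$, inequality \eqref{eq:basic} and Lemma~\ref{lem:pivot} give, respectively,
\[
x_{y+j}\leq2.5\,\Phi_{y+j+1}\leq10^{7j+15}\,5^{-n}
\qquad\text{and}\qquad
x_{y+j}\leq10^{2-j},
\]
the second being trivial for $j=0$. Multiplying the first bound by the seventh power of the second, we get $x_{y+j}^8\leq10^{29}\,5^{-n}$.

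Hence, at every quiet history, every node stops with probability at most $10^4\cdot5^{-n/8}$. No node terminates until some node stops, so a union bound over the $n$ nodes and the $R$ rounds proves the stated estimate. The last sentence of the theorem follows from $5^{1/8}>1.22$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper bounds for escapable labelings}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\noindent{\bf Proof of Theorem~\ref{thm:upper}.}
By Lemma~\ref{lem:seq}, we may fix a subgame-perfect equilibrium. Let the preferences lie in $[p,P]$, with $p>0$, and set $\gamma=p\delta/(P|A|)<1$. For a history $h$ with current round $r$, and a set $S$ of nodes, define
\[
D_S(h)=\mathbb E\big[\delta^{\max\{0,\;T_S+1-r\}}\;\big|\;h\big],
\]
with $\delta^\infty=0$. Conditioning on the first history, from $h$ on, at which all of $S$ is inactive, we get
\begin{equation}\label{eq:mult}
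D_{S\cup\{u\}}(h)\geq D_S(h)\cdot\inf_{h'}D_{\{u\}}(h'),
\end{equation}
where $h'$ ranges over $h$ and its extensions.

Let $v$ be active at $h$. Its equilibrium payoff is at most $P\delta^{r-1}D_{\{v\}}(h)$. If it plays a uniformly random available label instead, it terminates in round $r$ with probability at least $1/|A|$, because the LCL is escapable. From the resulting history $h'$, it earns at least $p\,\delta^rD_{\ball(v)}(h')$. This deviation is not profitable, so
\begin{equation}\label{eq:escape}
D_{\{v\}}(h)\geq\gamma\cdot\min_{h'}D_{\ball(v)}(h'),
\end{equation}
where $h'$ ranges over the one-round extensions of $h$ in which $v$ is inactive.

Join two active nodes if each lies in the other's ball. The components of this graph can only shrink over time. Let $e_k$ be the infimum of $D_{\{v\}}(h)$ over all $v$ and $h$ such that $v$ is inactive or lies in a component of at most $k$ nodes. Thus $e_0=1$. If balls have at most $b$ nodes, then \eqref{eq:mult} and \eqref{eq:escape} give $e_k\geq\gamma\,e_{k-1}^{\,b}$. Hence $e_n\geq\gamma^{(b+1)^n}$.

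On a ring with radius $1$, a component of $k<n$ nodes is a path. Once $v$ has terminated, its two neighbors lie in disjoint components of sizes $k_1$ and $k_2$, with $k_1+k_2\leq k-1$, where an inactive neighbor counts as size~$0$. So $D_{\{v\}}(h)\geq\gamma\min_{k_1+k_2\leq k-1}e_{k_1}e_{k_2}$. By induction, $e_k\geq\gamma^k$ for $k<n$, and therefore $e_n\geq\gamma\,e_{n-1}^2\geq\gamma^{2n}$.

In both cases, every node $v$ satisfies
\[
e_n\cdot\mathbb E[T_v+1]=\sum_{r\geq0}e_n\Pr[T_v\geq r]\leq\sum_{r\geq0}\mathbb E\big[\delta^{T_v+1-r}\,\mathbf 1\{T_v\geq r\}\big]\leq\frac{\delta}{1-\delta}.
\]
The expected running time is therefore $O(n/e_n)$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A linear lower bound under local observation}
\label{sec:lin}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Under local observation, neighbors may hold different beliefs after a deviation, and the proof of Lemma~\ref{lem:wave} no longer applies. We therefore use a second game, in which an informed node stops at once whatever it believes.

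\subsection{Definition of the game}

Fix $\delta\in(0,1)$ and an integer $H>4/\delta$. The network is a chain of $m$ \emph{sites}. Site $i$ is a triangle formed by two \emph{receivers} $a_i,b_i$ and a \emph{sender} $z_i$. For $i<m$, the sender $z_i$ is also adjacent to $a_{i+1}$ and $b_{i+1}$. The marks on the edges indicate these roles.

The alphabet is $\{\W,1,\dots,H\}$. The ball of a node in site $i$ is good unless both $a_i$ and $b_i$ have label~$\W$. This LCL is greedily constructible, since the tentative labels of a site are kept exactly when its constraint holds, and labels other than $\W$ never violate it. The three nodes of site $i$ terminate in the same round, which we denote by $T_i$. All labels are always available to an active node.

The label $\ell$ of a receiver in site $i$ is \emph{right} if $\ell\neq\W$ and either $i=1$ or the label of $z_{i-1}$ belongs to $\{\ell,\W\}$. A receiver has preference $H$ if its label is right, $H/2$ if its label is $\W$, and $1$ otherwise. For $i<m$, the preference of $z_i$ is $3$ minus the number of right labels among $a_{i+1}$ and $b_{i+1}$. The preference of $z_m$ is~$1$.

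\subsection{Proof of Theorem~\ref{thm:lin}}

By Lemma~\ref{lem:seq}, we may fix a sequentially rational profile. The argument is the same for both kinds of observation.

\begin{fact}\label{fact:prompt}
If $i=1$ or site $i-1$ is inactive, then an active receiver of site $i$ plays a right label. Consequently, $T_i\leq i-1$ for all $i$, even if one player deviates.
\end{fact}

\noindent The ball of a receiver consists of its own site and, if $i>1$, of $z_{i-1}$. In round $r$, a right label thus pays $H\delta^r$. Every other label pays strictly less, whatever the other players do. For the second statement, each site has a receiver that does not deviate, so $T_1=0$ and $T_i\leq T_{i-1}+1$. This proves the fact.

\medskip

We now show by induction that $T_i=i-1$ with probability~$1$. Let $i\geq2$, and assume that $T_{i-1}=i-2$ with probability~$1$. For a receiver $u\in\{a_i,b_i\}$, let $E_u$ be the event that $u$ plays a label other than $\W$ by round $i-2$. Let $R_u\subseteq E_u$ be the event that, in addition, this label is right in the final labeling. Set
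\[
E=E_{a_i}\cup E_{b_i},\qquad \varepsilon=\Pr[E_{a_i}]+\Pr[E_{b_i}],\qquad \rho=\Pr[R_{a_i}]+\Pr[R_{b_i}].
\]

Consider first the sender $z_{i-1}$. Outside $E$, both receivers play right labels in round $i-1$. Its expected payoff is therefore
\[
\delta^{i-2}\,(3\Pr[E]-\rho)+\delta^{i-1}(1-\Pr[E]).
\]
Let it deviate in round $i-2$, by playing a uniform label from $\{1,\dots,H\}$. This affects neither $T_{i-1}$ nor the events $E_u$, and it replaces $\rho$ by $\varepsilon/H$. Hence $\rho\leq\varepsilon/H$.

Consider next a receiver $u$ of site $i$. Let it deviate by playing $\W$ until $z_{i-1}$ is inactive, and then a right label. Couple the two executions so that they agree until $u$ first acts differently. Outside $E_u$, its payoff is unchanged. On $E_u$, its equilibrium payoff is at most $\delta^{i-2}(1+H\cdot\mathbf 1_{R_u})$. Under the deviation it ends with $\W$ or a right label, and by Fact~\ref{fact:prompt} its ball terminates by round $i-1$. So it earns at least $\delta^{i-1}H/2$. The deviation is not profitable, and thus
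\[
\frac{H\delta}{2}\Pr[E_u]\leq\Pr[E_u]+H\Pr[R_u].
\]
Summing over the two receivers gives $(H\delta/2)\,\varepsilon\leq\varepsilon+H\rho\leq2\varepsilon$. Since $H\delta>4$, we get $\varepsilon=0$, and so $T_i=i-1$. The running time is $T_m+1=m$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The existence of perfect equilibria in greedily constructible LCL games cannot be strengthened to the existence of fast ones, even with positive preferences, a known network and asymmetric strategies. The fastest perfect equilibrium may need linear time under local observation, and exponential time under public observation.

Three questions remain open. First, we proved the exponential bound for $\delta=1/10$ and public observation, and we do not know whether it holds for $\delta$ close to~$1$ or under local observation. Second, for escapable labelings on general graphs, there is a gap between our exponential lower bound and our doubly exponential upper bound. Third, our tasks and preferences were designed for the proofs. It would be interesting to know whether $(\Delta+1)$-coloring has a fast perfect equilibrium for every positive preference function.

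\end{document}
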